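\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\XR}{\mathcal{X}_R}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\dsig}{\varrho^{\mathrm{Sig}}}
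\newcommand{\dfac}{\varrho^{\mathrm{Fac}}}

\title{Rigidity of It\^o Maps in Signature Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for local regression with the signature metric are known when the target is H\"older continuous in that metric. Bayer, Gogolashvili and Pelizzari left open which solution maps of rough differential equations have this property. We show that it forces integrability. If the solution map of an equation with smooth, bracket-generating coefficients is H\"older continuous on a ball of rough paths, with any exponent, then on an open set the equation is a finite cascade of Lie systems, and so reduces to finitely many linear equations. For equations without closed subsystems, which include scalar and generic equations, this gives a zero--one law: the solution maps are H\"older continuous if and only if the vector fields generate a finite-dimensional Lie algebra, and then every exponent below one is admissible. We also identify what replaces H\"older continuity. The solution maps have modulus $h^{c/\log\log(1/h)}$ if and only if the vector fields are real-analytic in suitable coordinates, and this modulus is sharp for every analytic scalar equation that is not a Lie system. As a consequence, local regression learns every analytic equation faster than any power of the logarithm of the sample size.
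\end{abstract}

\tableofcontents

\section{Introduction}
A basic regression problem with \emph{path-valued inputs} is to learn how a dynamical system responds to the signal that drives it. The target is then the \emph{It\^o map} of a differential equation. The \emph{signature} \citep{chen,lyons} is the natural feature for this task, for three reasons:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item the signature of a time-augmented path determines the path, and hence the response;
\item the solution of a linear equation is a linear functional of the signature;
\item signature levels decay factorially, so few of them are needed to compare two paths.
\end{itemize}
These facts suggest that paths with close signatures have close responses. How close they are is what governs the bias of local methods in functional regression \citep{ferraty}.

Our starting point is the work of \citet{bgp}, who use the distance between signatures in a Nadaraya--Watson estimator. For solution maps of rough differential equations they obtain a logarithmic rate, under the hypothesis that the map is H\"older continuous in this distance on a ball of rough paths. They observe that a square-summable signature expansion is sufficient, and they leave concrete conditions for the hypothesis to future work. The rates of \citet{bk} for signature kernel ridge regression assume such an expansion.

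The related results that we know of go from the target to its signature approximation. Chen--Fliess and stochastic Taylor series converge for small times when the coefficients are analytic \citep{fliess,benarous}, and equations with a finite-dimensional Lie algebra can be solved on a Lie group \citep{kunita}. Infinite signature expansions and their truncations are studied by \citet{cuchiero} and \citet{abijaber}. \citet{horvath} find the optimal $L^2$ approximation rate over a class of smooth integral functionals, and an exponential rate for analytic integrands. We are concerned with the inverse direction: what continuity in the signature implies about a given equation. The closest rigidity result we know is that of \citet{omori}, who showed that a Banach--Lie group acting smoothly, effectively and transitively on a compact manifold is finite-dimensional. That theorem does not apply here, because H\"older continuity does not make the Lie bracket bounded (Example~\ref{ex:wiener}).

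Two tools come from other fields. Our pairs of paths with equal truncated signatures adapt the parity argument by which \citet{yangliu} proved the universality of the decoupling sequence of \citet{uhrig} in quantum control. The decomposition of a control system along subalgebras follows \citet{krener77} and the theory of transitive Lie algebras \citep{gs}.

\paragraph{Contributions.} (i) We prove that H\"older continuity in the signature metric forces the equation to be a cascade of Lie systems (Theorem~\ref{thm:rigid}). This settles the question of \citet{bgp} for all equations without closed subsystems (Corollary~\ref{cor:01}), and shows that their hypothesis fails generically (Corollary~\ref{cor:generic}). (ii) We prove an analogue of Bernstein's theorem on polynomial approximation: truncated signatures determine the solution up to a geometrically small error exactly when the equation is analytic (Theorem~\ref{thm:analytic}). This yields the correct modulus of continuity (Theorem~\ref{thm:scalar}) and a learning rate that needs no H\"older hypothesis (Corollary~\ref{cor:nw}).

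Section~\ref{sec:notation} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:app} applies them to learning. The proofs are in the appendices.

\section{Notations and Background}\label{sec:notation}
Fix $d\ge1$, $\alpha\in(1/3,1/2)$ and $T,R>0$. Let $\XR$ be the set of geometric $\alpha$-H\"older rough paths over $\R^d$ on $[0,T]$ with homogeneous norm at most $R$; see \citet{fv}. We write $\hx$ for the time-augmentation of $\x$, and give the time coordinate the index $0$. The level $n$ of a signature is denoted by $\Sig^{(n)}$, and its coordinate at a word $w\in\{0,\dots,d\}^n$ by $\Sig^w$. The \emph{signature metric} is
\[
\dsig(\x,\x')=\Big(\sum_{n\ge1}\|\Sig(\hx)^{(n)}-\Sig(\hx')^{(n)}\|^2\Big)^{1/2}.
\]
By the extension theorem of \citet{lyons},
\begin{equation}\label{eq:decay}
\|\Sig(\hx|_{[s,t]})^{(n)}\|\le C^n|t-s|^{\alpha n}(n!)^{-\alpha},\qquad \x\in\XR .
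\end{equation}
Positive constants $C,c$ may change from line to line.

Let $V_0,\dots,V_d$ be smooth vector fields on a connected manifold $\M$ of dimension $m\ge1$, for instance an open subset of $\R^m$. Distances in $\M$ are measured through a smooth embedding in a Euclidean space, whose choice is immaterial on compact sets. We study the It\^o map $\I_y:\XR\to\M$ defined by
\begin{equation}\label{eq:rde}
\I_y(\x)=Y_T,\qquad dY_t=\sum_{i=0}^dV_i(Y_t)\,d\hx^i_t,\quad Y_0=y .
\end{equation}
Write $\ad_VW=[V,W]=DW\,V-DV\,W$. For $w=i_1\cdots i_n$, set $V_{[w]}=\ad_{V_{i_1}}\cdots\ad_{V_{i_{n-1}}}V_{i_n}$. These brackets span the real Lie algebra $\LL$ generated by the $V_i$.

\begin{assumption}\label{ass}
The values of $\LL$ span the tangent space at every point of $\M$. For every $y$, the solutions of \eqref{eq:rde} with $\x\in\XR$ exist on $[0,T]$ and remain in a common compact set.
\end{assumption}

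This assumption is in force throughout. Its first part is H\"ormander's condition with the drift included, and says that the state space has no redundant directions. We quantify the dependence of $\I_y$ on the signature by
\begin{align*}
\omega_y(h)&=\sup\{|\I_y(\x)-\I_y(\x')|:\ \dsig(\x,\x')\le h\},\\
E_y(N)&=\sup\{|\I_y(\x)-\I_y(\x')|:\ \Sig(\hx)^{(n)}=\Sig(\hx')^{(n)}\text{ for all }n\le N\},
\end{align*}
where $\x,\x'\in\XR$. No function of the first $N$ signature levels approximates $\I_y$ uniformly with error less than $E_y(N)/2$. By \eqref{eq:decay},
\begin{equation}\label{eq:Eomega}
E_y(N)\le\omega_y\big(C^N(N!)^{-\alpha}\big).
\end{equation}
We call $\I_y$ \emph{$\beta$-H\"older} if $\omega_y(h)\le Ch^\beta$, and \emph{H\"older} if this holds for some $\beta\in(0,1]$.

\section{Solution maps in the signature metric}\label{sec:main}
We first describe the equations whose It\^o maps can be H\"older, and then turn to the others.

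\subsection{Rigidity}
\begin{definition}
Equation \eqref{eq:rde} is a \emph{cascade of Lie systems} on an open set if, in suitable coordinates split into blocks $(y^1,\dots,y^r)$, it reads
\[
dY^s_t=\sum_{i=0}^d\sum_{b}c_{s,i,b}(Y^1_t,\dots,Y^{s-1}_t)\,Z_{s,b}(Y^s_t)\,d\hx^i_t,\qquad s=1,\dots,r .
\]
Here $(Z_{s,b})_b$ is a basis of a finite-dimensional Lie algebra of analytic vector fields in the variable $y^s$, and the $c_{s,i,b}$ are analytic functions, constant for $s=1$.

The equation is \emph{primitive} if no open set has coordinates in which a nonempty proper subset of the components solves a closed equation.
\end{definition}

By the theorems of Ado and Lie, each block of a cascade is locally solved by a linear matrix equation whose coefficients depend on the earlier blocks. The following is our main result.

\begin{theorem}\label{thm:rigid}
Suppose that $\I_y$ is H\"older for one $y\in\M$, or merely that $E_y(N)\le CN^{-cN}$. Then every neighbourhood of $y$ contains a nonempty open set on which \eqref{eq:rde} is a cascade of Lie systems.
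\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:rigid}. Its idea is as follows. Oscillating perturbations of a polynomial path leave many signature levels unchanged, while their effect on the solution is a Chebyshev coefficient. The hypothesis therefore makes certain functions of the driver entire, of an order that does not depend on the driver. A Schwarz lemma, applied along drivers with many vanishing signature levels, then couples distinct points of the state space: an element of $\LL$ with a double zero at one point has nilpotent linearization wherever it vanishes on a certain submanifold through that point. Engel's theorem shows that an infinite-dimensional primitive Lie algebra cannot behave in this way.
\end{remark}

In the opposite direction, slow growth of the brackets at the initial point is sufficient.

\begin{proposition}\label{prop:suff}
Suppose that the $V_i$ are analytic and that $|V_{[w]}(y)|\le C^n(n!)^\nu$ for all $n$ and all words of length $n$, where $0\le\nu<\alpha$. Then $\I_y$ is $\beta$-H\"older for every $\beta<1-\nu/\alpha$.
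\end{proposition}

For primitive equations the two directions meet.

\begin{corollary}[Zero--one law]\label{cor:01}
For a primitive equation the following are equivalent:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(a)] $\I_y$ is H\"older for every $y$;
\item[(b)] $\I_y$ is $\beta$-H\"older for every $y$ and every $\beta<1$;
\item[(c)] $\LL$ is finite-dimensional.
\end{itemize}
If the $V_i$ are analytic, it suffices to require (a) for a single $y$.
\end{corollary}

\begin{corollary}\label{cor:generic}
Suppose that every $3$-jet of a vector field at $y$ is the $3$-jet of an element of $\LL$. Then $\I_y$ is not H\"older. The assumption holds unless a certain nonzero polynomial in finitely many Taylor coefficients of $V_0,V_1$ at $y$ vanishes.
\end{corollary}

Cascades with several blocks do occur in Theorem~\ref{thm:rigid}, and they realize all intermediate exponents.

\begin{example}\label{ex:wiener}
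Let $f\ne0$ be a real entire function of order $\mu\in[0,\infty]$. On $\R^2$ take $V_0=\partial_1$ and $V_1=f(y_1)\partial_2$, so that $\I_0(\x)=(T,\int_0^Tf(t)\,dx_t)$. The supremum of the H\"older exponents of $\I_0$ is $\min\{1,1/\mu\}$, and there is no such exponent if $\mu=\infty$. For $1<\mu<\infty$ the map is H\"older, although the brackets $f^{(n)}(0)\partial_2$ admit no exponential bound.
\end{example}

Proposition~\ref{prop:suff} and Example~\ref{ex:wiener} are proved in Appendix~\ref{app:analytic}, and the corollaries in Appendix~\ref{app:cor}.

\begin{remark}
(i) Theorem~\ref{thm:rigid} applies to every semi-metric bounded by a constant times a power of $\dsig$. This covers truncated distances, and robust distances \citep{co} built from a H\"older continuous normalization. Since the theorem only uses $E_y$, it also applies when level $n$ is weighted by $C^n(n!)^\nu$ with $\nu<\alpha$.

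(ii) If $V_0=0$, one may drop the time channel from the signature, and all results of this section remain true. The distance only decreases, and the proofs of our upper bounds then involve no word containing the letter $0$.

(iii) A functional $\langle\ell,\Sig(\hx)\rangle$ with $\|\ell\|<\infty$ is Lipschitz. In the situation of Corollary~\ref{cor:generic}, some coordinate of $\I_y$ therefore lies outside the Hilbert space of the signature kernel. This remains true up to null sets of the Brownian rough path, because its law has full support and both functionals are continuous.
\end{remark}

\subsection{Analytic equations}
Theorem~\ref{thm:rigid} shows that $\dsig$ gives too little weight to high levels. Multiplying level $n$ by $n!$ is a known preprocessing step \citep{morrill}, and it leads to the bounded metric
\[
\dfac(\x,\x')=\sum_{n\ge1}2^{-n}\min\big\{1,\ n!\,\|\Sig(\hx)^{(n)}-\Sig(\hx')^{(n)}\|\big\}.
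\]
For this metric the H\"older question has a complete answer, with no primitivity assumption.

\begin{theorem}\label{thm:analytic}
The following are equivalent:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(a)] $\M$ has a real-analytic atlas, compatible with its smooth structure, in which all $V_i$ are analytic;
\item[(b)] every $\I_y$ is H\"older continuous with respect to $\dfac$;
\item[(c)] for every $y$ there is $c>0$ such that $\omega_y(h)\le h^{c/\log\log(1/h)}$ for all small $h$;
\item[(d)] for every $y$ there are $C,c>0$ such that $E_y(N)\le Ce^{-cN}$.
\end{itemize}
\end{theorem}

No smallness of $T$ or $R$ is required, so (b)--(d) hold beyond the range in which the Chen--Fliess series converges. In dimension one there is nothing between (c) and H\"older continuity of every order below one.

\begin{theorem}\label{thm:scalar}
Let $m=1$ and let the $V_i$ be analytic. Exactly one of the following holds:
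\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(i)] $\dim\LL\le3$, and every $\I_y$ is $\beta$-H\"older for all $\beta<1$;
\item[(ii)] $\dim\LL=\infty$, and for every $y$ there is $C$ such that $E_y(N)\ge e^{-CN}$ for infinitely many $N$ and $\omega_y(h)\ge h^{C/\log\log(1/h)}$ along a sequence $h\downarrow0$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:analytic}.

\section{Application}\label{sec:app}
\subsection{Scalar SDEs}
When $\x$ is the Stratonovich lift of Brownian motion, \eqref{eq:rde} is a stochastic differential equation. Ornstein--Uhlenbeck processes, geometric Brownian motion and the logistic equation $dY=Y(1-Y)\,dt+Y\circ dB$ fall under case (i) of Theorem~\ref{thm:scalar}. The double-well equation $dY=(Y-Y^3)\,dt+dB$ falls under case (ii), since its Lie algebra contains $y^j\partial_y$ for $0\le j\le3$.

The experiment of \citet{bgp} uses the It\^o equation $dY=-Y^5dt+Y\cos Y\,dB$. On $\M=(0,\infty)$ it corresponds to $V_1=y\cos y$ and $V_0=-y^5-\frac12V_1V_1'$. Assumption~\ref{ass} holds because both fields extend smoothly and vanish at $0$, and $V_0<0$ at the positive zeros of $V_1$. Expanding at $0$ gives
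\[
W:=V_0+\tfrac12V_1=\tfrac34y^3-\tfrac{71}{48}y^5+O(y^7),\qquad W':=[V_1,W]-2W=-\tfrac{71}{24}y^5+O(y^7).
\]
Hence $\ad_W^kW'$ vanishes to exact order $5+2k$, and $\dim\LL=\infty$. The solution map of this benchmark is therefore not H\"older, for any initial value in $\M$ and any $T,R$.

\subsection{Learning solution maps without the H\"older hypothesis}
Local regression nevertheless learns such equations. Let $X$ have an arbitrary law on $\XR$, and let $Z$ be a bounded response with $\mathbb E[Z|X]=F(X)$. Given $M$ independent copies $(X^{(i)},Z^{(i)})$, independent of $X$, consider the estimator of \citet{bgp},
\[
\widehat F(\x)=\frac{\sum_{i=1}^MZ^{(i)}K(h^{-1}\dsig(\x,X^{(i)}))}{\sum_{i=1}^MK(h^{-1}\dsig(\x,X^{(i)}))},\qquad c1_{[0,1]}\le K\le C1_{[0,1]},
\]
with the convention $0/0=0$.

\begin{corollary}\label{cor:nw}
Let the $V_i$ be analytic and $F=g\circ\I_y$ with $g$ Lipschitz. For a suitable bandwidth $h=h(M)$ and all large $M$,
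\[
\mathbb E|\widehat F(X)-F(X)|\le(\log M)^{-c\log\log M/\log\log\log M},
\]
where $h$ and $c>0$ do not depend on the law of $X$.
\end{corollary}

For comparison, \citet{bgp} obtain $(\log M)^{-\beta(1/2-\alpha)}$ for $\beta$-H\"older maps and stopped Brownian inputs. Their bound concerns a fixed Cameron--Martin path, whereas ours concerns a random test path. The proof, in Appendix~\ref{app:cor}, combines Theorem~\ref{thm:analytic} with a covering argument. That argument balances signature depth against the number of subintervals, as in \citet{fpl}.

\section{Conclusion}
H\"older continuity in the signature metric is confined to equations that reduce to linear ones. A modulus that loses only a factor $\log\log(1/h)$ in the exponent characterizes analytic equations, and it is enough for learning.

Two questions remain open. For equations that are not primitive, the necessary condition of Theorem~\ref{thm:rigid} and the sufficient condition of Proposition~\ref{prop:suff} do not coincide, and we have not determined which cascades are H\"older. We have also not extended the sharp alternative of Theorem~\ref{thm:scalar} to primitive equations with $m\ge2$.

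\appendix

\section{Analyticity and moduli of continuity}\label{app:analytic}
We collect the classical tools, construct paths with equal truncated signatures, and then prove Theorems~\ref{thm:analytic} and~\ref{thm:scalar}.

\subsection{Flows and classical tools}
For a Lipschitz path $\gamma$ in $\R^{1+d}$, let $\phi_{\gamma,t}$ be the flow of $dY=\sum_iV_i(Y)\,d\gamma^i$ up to time $t$, and let $\phi_\gamma$ be its terminal value. Write $\phi^*W=(D\phi)^{-1}W\circ\phi$. We use the variation formula
\begin{equation}\label{eq:var}
\partial_\epsilon\phi_{\gamma+\epsilon\tilde\gamma}(z)\big|_{\epsilon=0}=D\phi_\gamma(z)\sum_j\int(\phi_{\gamma,t}^*V_j)(z)\,d\tilde\gamma^j_t
\end{equation}
and the expansions over words $w=i_1\cdots i_n$
\begin{equation}\label{eq:CF}
\phi_\gamma(z)\sim\sum_w\Sig(\gamma)^w\,(V_{i_1}\cdots V_{i_n}\mathrm{id})(z),\qquad
(\phi_\gamma^*V_j)(z)\sim\sum_w\Sig(\gamma)^w\,V_{[wj]}(z).
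\end{equation}
Their remainders after level $n$ are $O(\mathrm{length}(\gamma)^{n+1})$; see \citet[Chapter~2]{as}. We also need three classical theorems.

\paragraph{Two-constants theorem \citep{ransford}.} Let $\Omega\subset\C$ be a bounded convex domain containing a nondegenerate compact segment $J$ and a compact set $J'$. There is $\kappa>0$ such that $\sup_{J'}|g|\le(\sup_J|g|)^\kappa$ for every holomorphic $g$ with $|g|\le1$ on $\Omega$.

\paragraph{Orbit theorem \citep{nagano,sussmann}.} The orbits of a family of analytic vector fields are immersed analytic submanifolds. They are the maximal connected integral manifolds of the Lie algebra generated by the family.

\paragraph{Accessibility theorem \citep{krener74}.} Suppose a family of vector fields satisfies H\"ormander's condition in dimension $m$. For each $z$ there are members $X_1,\dots,X_m$ and arbitrarily small $s_i>0$ at which $s\mapsto e^{s_mX_m}\circ\dots\circ e^{s_1X_1}(z)$ has rank $m$.

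\medskip
Choose $R'>0$ so that every $R'$-Lipschitz path lifts to $\XR$, and let $\mathcal C=\{(s,v)\in\R^{1+d}:|v|<R's\}$. A Lipschitz path is \emph{admissible} if its velocity lies in $\overline{\mathcal C}$ almost everywhere. Its \emph{duration} is the increment of its coordinate $0$.

A path $\gamma$ is \emph{regular at $z$} if the vectors $(\phi_{\gamma,t}^*V_j)(z)$, over all $t$ and $j$, span the tangent space. The accessibility theorem gives arbitrarily short regular paths with piecewise constant velocity in $\mathcal C$. Regularity is stable under $L^1$-small changes of the velocity, so there are also arbitrarily short regular \emph{polynomial} paths with velocity in $\mathcal C$. Apply this to $-\mathcal C$ and reverse the path. It follows that every $z$ also equals $\phi_p(y)$ for some $y$ and some such path $p$ that is regular at $y$.

Let $e_{z,\tau}(N)$ be the supremum of $|\phi_\gamma(z)-\phi_{\gamma'}(z)|$ over admissible $\gamma,\gamma'$ of duration at most $\tau$ whose signatures agree up to level $N\ge1$.

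\begin{lemma}\label{lem:restart}
If $z=\phi_p(y)$ for an admissible $p$ of duration at most $T-\tau$, then $e_{z,\tau}(N)\le CE_y(N)$.
\end{lemma}
\begin{proof}
The concatenations $p*\gamma$ and $p*\gamma'$ have the same duration $s\le T$. Up to reparametrization they are graphs of $R'$-Lipschitz functions on $[0,s]$, which we extend as constants to $[0,T]$. By Chen's identity, the signatures of the extended graphs agree up to level $N$. Hence the images of $\phi_\gamma(z)$ and $\phi_{\gamma'}(z)$ under $e^{(T-s)V_0}$ are within $E_y(N)$ of each other. The pairs $(s,Y_s)$ produced by $R'$-Lipschitz drivers form a compact set. The injective local diffeomorphism $(s,\xi)\mapsto(s,e^{(T-s)V_0}\xi)$ is bi-Lipschitz on this set, which gives the claim.
\end{proof}

\subsection{Paths with equal truncated signatures}
For integers $n,q\ge1$, let $\mathcal P_{n,q}$ be the vector space of pairs $(u,v)$ of bounded $2\pi$-periodic functions with values in $\C^{1+d}$ such that
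\begin{itemize}
\setlength{\itemsep}{0pt}
\item $u$ is odd, with Fourier spectrum in $2n\Z+[-q,q]$;
\item $v$ is even, with Fourier spectrum in $n+2n\Z+[-q,q]$.
\end{itemize}
With such a pair we associate the two paths $\gamma_\pm(\theta)=\int_0^\theta(u\pm v)$, $\theta\in[0,\pi]$. The next lemma is the parity argument of \citet{yangliu}, extended to allow oscillations in $u$.

\begin{lemma}\label{lem:parity}
If $qN<n$, the signatures of $\gamma_+$ and $\gamma_-$ agree up to level $N$.
\end{lemma}
\begin{proof}
Let $I(\theta)$ be an $r$-fold iterated integral over $[0,\theta]$ of components of $u$ and $v$, with $r\le N$. Suppose that $v$ occurs $j$ times. We claim that $I$ is $2\pi$-periodic, satisfies $I(-\theta)=(-1)^jI(\theta)$, and has spectrum in $jn+2n\Z+[-rq,rq]$.

This is clear for $r=0$. By induction, $I'$ has spectrum in the stated set and the opposite parity. If $j$ is even, $I'$ is odd and so has mean zero. If $j$ is odd, $I'$ has mean zero because $rq<n$. In both cases $I$ is periodic and has the stated parity. Integration can add only the frequency $0$ to the spectrum, and only when $I$ is even. This proves the claim.

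For odd $j$ it follows that $I(\pi)=0$. The terms with even $j$ are the same for $\gamma_+$ and $\gamma_-$.
\end{proof}

From now on $t(\theta)=(1-\cos\theta)/2$. The Chebyshev polynomials satisfy $T_n(1-2t(\theta))=\cos n\theta$ and $U_{n-1}(1-2t(\theta))=\sin n\theta/\sin\theta$. Polynomial paths are defined on $[0,1]$ and start at $0$.

\begin{lemma}\label{lem:cheb}
Let $p$ range over a compact set of polynomial paths of degree at most $q$, with velocity in $\mathcal C$ and duration at most $T$. Then, uniformly in $p$,
\[
(\phi_{p,t}^*V_j)(y)=\sum_{n\ge1}b_nU_{n-1}(1-2t),\qquad |b_n|\le C\,E_y\big(\lfloor(n-1)/q\rfloor\big)^{1/2}\quad\text{for }n>q .
\]
\end{lemma}
\begin{proof}
Denote the left side by $f(t)$. It is smooth, so it has such an expansion, with $b_n=\frac2\pi\int_0^\pi f(t(\theta))\sin\theta\sin n\theta\,d\theta$. Take
\[
u=\tfrac{d}{d\theta}\,p(t(\theta)),\qquad v=\epsilon\sin\theta\sin n\theta\;e_j .
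\]
This pair lies in $\mathcal P_{n,q}$. There is $\epsilon_0>0$, independent of $n$, such that for $|\epsilon|\le\epsilon_0$ the paths $\gamma_\pm$ are admissible, with the same duration as $p$. Put $E=E_y(\lfloor(n-1)/q\rfloor)$ and $\Delta(\epsilon)=\phi_{\gamma_+}(y)-\phi_{\gamma_-}(y)$. Lemmas~\ref{lem:restart} and~\ref{lem:parity} give $|\Delta(\epsilon)|\le CE$. The velocities and their $\epsilon$-derivatives are bounded uniformly in $n$, so $|\Delta''|\le C$. Thus $|\Delta'(0)|\le C(E/\epsilon+\epsilon)$ for $0<\epsilon\le\epsilon_0$, and so $|\Delta'(0)|\le C\sqrt E$. Finally, $\Delta'(0)=\pi D\phi_p(y)b_n$ by \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:wiener}]
We have $\int f\,dx=\sum_nf^{(n)}(0)\int\frac{t^n}{n!}dx_t$. Each integral on the right is a signature coordinate, and integration by parts bounds it by $C^{n+1}/n!$. Hence $\omega_0(h)\le h^\beta\sum_n|f^{(n)}(0)|(C^{n+1}/n!)^{1-\beta}$. The series converges if $\beta<\min\{1,1/\mu\}$.

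Conversely, let $\I_0$ be $\beta$-H\"older, and define $x_\pm$ by $\dot x_\pm(Tt(\theta))=\pm R'\sin n\theta$. By Lemma~\ref{lem:parity} with $q=1$, their time-augmented signatures agree below level $n$. The paths have bounded length, so their signature distance is at most $C^n/n!$. The coefficients of $f(Tt)$ in the basis $U_{n-1}(1-2t)$ are therefore at most $C^n(n!)^{-\beta}$. Summing the series shows that $\mu\le1/\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:analytic}}
The inverse implication rests on the following local statement.

\begin{proposition}\label{prop:chart}
Suppose that $E_y(N)\le Ce^{-cN}$. Let $p$ be a polynomial path with velocity in $\mathcal C$ and duration less than $T/2$ that is regular at $y$. Then $\phi_p(y)$ has a coordinate neighbourhood in which all $V_i$ are analytic. All points of this neighbourhood are reached from $y$ by admissible paths of duration at most $T/2$.
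\end{proposition}
\begin{proof}
Write $p_a(t)=\sum_{r=1}^qa_rt^r$ with $a_r\in\R^{1+d}$, and $p=p_{a^*}$. Set
\[
\Xi(a)=\phi_{p_a}(y),\qquad J_a=D\phi_{p_a}(y),\qquad f_j(a,t)=(\phi_{p_a,t}^*V_j)(y).
\]
By \eqref{eq:var}, the columns of $J_a^{-1}D\Xi(a)$ are the vectors $\int_0^1f_j(a,t)\,rt^{r-1}dt$. Since $p$ is regular, we can fix $q$ so large that they span the tangent space at $a=a^*$.

We show that $f_j$ is jointly analytic. Let $a$ range over a small closed cube around $a^*$. By Lemma~\ref{lem:cheb}, the functions $f_j(a,\cdot)$ extend holomorphically, with a uniform bound, to an ellipse containing $[0,1]$. Let $\psi$ map the unit disc conformally onto this ellipse, with $\psi(0)=0$, and expand $f_j(a,\psi(\zeta))=\sum_nc_n(a)\zeta^n$. By \eqref{eq:CF}, $c_n$ is a polynomial of degree at most $n$. By Cauchy's estimate, $|c_n|\le C$ on the cube. For any $\eta>0$, Bernstein's inequality for the growth of polynomials then gives $|c_n|\le C(1+\eta)^n$ on a complex neighbourhood of the cube that is independent of $n$. Since $\psi^{-1}([0,1])$ is compact in the disc, $f_j$ is analytic near $\{a^*\}\times[0,1]$.

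Now freeze all but $m$ coordinates of $a$, in such a way that $\Xi$ becomes a local diffeomorphism. In this chart $V_j$ is given by $(J_a^{-1}D\Xi(a))^{-1}f_j(a,1)$, which is analytic.
\end{proof}

\paragraph{(d) implies (a).} Every $z$ is of the form $\phi_p(y)$ as in Proposition~\ref{prop:chart}. Hence charts in which the $V_i$ are analytic cover $\M$. Given two such charts at $z$, choose $Z_1,\dots,Z_m\in\LL$ that form a basis at $z$. The map $s\mapsto\exp(\sum_is_iZ_i)(z)$ is an analytic local diffeomorphism in both charts, so the charts are analytically compatible.

\paragraph{(a) implies (b).} Let $\mathcal K$ be the compact set of Assumption~\ref{ass}. By \citet{grauert}, $\M$ embeds as a closed analytic submanifold of some $\R^{m'}$. Extend the $V_i$ holomorphically to a complex neighbourhood of $\mathcal K$, and cut them off smoothly outside a smaller neighbourhood $\mathcal O$. For $\lambda\in\C$, let $Y^\lambda(\x)$ solve \eqref{eq:rde} with the fields $\lambda V_i$.

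For $\lambda\in(0,1]$, this is a time change of the solution on $[0,\lambda T]$ driven by $t\mapsto\lambda x_{(t/\lambda)\wedge T}$. That driver has norm at most $\lambda^{1-\alpha}R$, so $Y^\lambda(\x)$ stays in $\mathcal K$. Solutions depend on the vector fields in a locally Lipschitz way, uniformly over $\XR$ \citep[Chapter~10]{fv}. There is therefore a bounded convex domain $\Omega\supset[0,1]$ such that $Y^\lambda(\x)$ stays in a compact subset of $\mathcal O$ for all $\lambda\in\Omega$ and $\x\in\XR$. For smooth drivers, $Y_T^\lambda$ is then holomorphic on $\Omega$, and its $n$-th Taylor coefficient at $0$ is the level-$n$ term of the first series in \eqref{eq:CF}. Both facts pass to the limit for geometric rough paths.

Let $g(\lambda)=Y^\lambda_T(\x)-Y^\lambda_T(\x')$. Cauchy's estimates give $|(V_{i_1}\cdots V_{i_n}\mathrm{id})(y)|\le C^nn!$, and $g$ is uniformly bounded on $\Omega$. Hence the $n$-th Taylor coefficient of $g$ is at most
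\[
C_1^n\min\{1,\ n!\,\|\Sig(\hx)^{(n)}-\Sig(\hx')^{(n)}\|\}.
\]
Taking $C_1$ large, we get $|g(\lambda)|\le\dfac(\x,\x')$ for $|\lambda|\le1/(2C_1)$. The two-constants theorem yields
\begin{equation}\label{eq:lambda}
\sup_{\lambda\in[0,1]}|Y^\lambda_T(\x)-Y^\lambda_T(\x')|\le C\dfac(\x,\x')^\kappa .
\end{equation}

\paragraph{(b) implies (c), and (c) implies (d).} If $\dsig\le h$, then $\dfac\le N!\,h+2^{-N}$ for every $N$. The choice $N=\lfloor\frac12\log(1/h)/\log\log(1/h)\rfloor$ gives (c). Inserting (c) into \eqref{eq:Eomega} gives (d). \qed

\subsection{Proofs of Proposition~\ref{prop:suff} and Theorem~\ref{thm:scalar}}
\begin{proof}[Proof of Proposition~\ref{prop:suff}]
We keep the cut-off fields above, whose flows are uniformly bi-Lipschitz. We may assume that $h=\dsig(\x,\x')$ is small. Let $\gamma$ be $\hx$ followed by the reversal of $\hx'$. Then $\Sig(\gamma)-\mathbf 1=(\Sig(\hx)-\Sig(\hx'))\otimes\Sig(\hx')^{-1}$, so \eqref{eq:decay} gives, for $n\ge1$,
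\[
\|\Sig(\gamma)^{(n)}\|\le\min\{Ch,\ C^n(n!)^{-\alpha}\}\le C^nh^\beta(n!)^{-\alpha(1-\beta)} .
\]
By \eqref{eq:lambda}, the second half of the trajectory driven by $\lambda\gamma$ is close to the reversal of $Y^\lambda(\x')$, uniformly in $\lambda\in[0,1]$. The trajectory therefore stays in $\mathcal O$, and
\[
G(\lambda)=D\phi_{\lambda\gamma}(y)^{-1}\partial_\lambda\phi_{\lambda\gamma}(y)
\]
is holomorphic near $[0,1]$. By \eqref{eq:var}, \eqref{eq:CF} and smooth approximation, its Taylor series at $0$ is $\sum_{n\ge1}\lambda^{n-1}\sum_{|w|=n}\Sig(\gamma)^wV_{[w]}(y)$. Since $\nu<\alpha(1-\beta)$, this series is entire and is bounded by $Ch^\beta$ on $[0,1]$. Integrating in $\lambda$ gives $|\phi_\gamma(y)-y|\le Ch^\beta$. The flow of $\hx'$ maps $\phi_\gamma(y)$ to $\I_y(\x)$ and $y$ to $\I_y(\x')$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
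We show that if $E_y(N)^{1/N}\to0$ for some $y$, then $\dim\LL\le3$. This suffices. Indeed, if $\dim\LL<\infty$, then Proposition~\ref{prop:suff} applies with $\nu=0$, and \eqref{eq:Eomega} gives $E_y(N)^{1/N}\to0$, so (i) holds. If $\dim\LL=\infty$, we obtain the lower bound on $E_y$ in (ii), and \eqref{eq:Eomega} turns it into the lower bound on $\omega_y$.

Some $V_j(y)$ is nonzero. Choose a basis $v_0,\dots,v_d$ of short vectors in $\mathcal C$ such that no $X_i=\sum_jv_i^jV_j$ vanishes at $y$. In the coordinate $t\mapsto e^{tX_i}(y)$ we have $X_j=f_{ij}(t)\partial_t$ with $f_{ii}=1$. By Lemma~\ref{lem:cheb} for $p(t)=tv_i$, the $f_{ij}$ are entire. If the $X_j$ are all constant multiples of each other, then $\dim\LL=1$. Otherwise the common periods of $f_{i0},\dots,f_{id}$ form a trivial or cyclic group $\Lambda_i$. The surface $S_i=\C/\Lambda_i$ is then isomorphic to $\C$ or $\C^*$, and it carries the tuple $(X_0,\dots,X_d)$.

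Identify $a\in S_i$ with $b\in S_j$ when a biholomorphic germ sends $a$ to $b$ and preserves the tuple. For $i=j$ such a germ preserves $\partial_t$, so it is a translation by a period and $a=b$. Hence the quotient $S$ is covered by open copies of the $S_i$, with holomorphic transition maps. It is connected because the points $t=0$ are all identified.

The space $S$ is also Hausdorff. Suppose that $a_k\to a$, $b_k\to b$, and $a_k$ is identified with $b_k$. Choose a combination of the $X_j$ that vanishes neither at $a$ nor at $b$, and use it to define flow coordinates centred at these points. In these coordinates the identifying germs are translations by $b_k-a_k\to0$. By the identity theorem they preserve the tuple on a fixed disc. Passing to the limit identifies $a$ with $b$.

Thus $S$ is a Riemann surface that receives a nonconstant holomorphic map from $\C$. By uniformization it is a torus or an open subset of the sphere. It is not a torus, on which all holomorphic vector fields are proportional. An injective holomorphic map from $\C$ or $\C^*$ to the sphere is a M\"obius map. On $S_i$, the field $X_i$ is $\partial_t$ on $\C$ or a multiple of $\zeta\partial_\zeta$ on $\C^*$, so it extends holomorphically to the sphere. Hence all $X_i$ lie in one copy of $\mathfrak{sl}_2(\C)$. Real vector fields that are independent over $\R$ are independent over $\C$, so $\dim\LL\le3$.
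\end{proof}

\section{Proof of the rigidity theorem}\label{app:rigid}
By \eqref{eq:Eomega}, a H\"older map satisfies $E_y(N)\le CN^{-cN}$. Apply Proposition~\ref{prop:chart} to a short regular path, and then Lemma~\ref{lem:restart}. This gives, inside any neighbourhood of $y$, a chart $U$ with the following property.
\begin{itemize}
\item[(H)] The $V_i$ are analytic and satisfy H\"ormander's condition on the connected open set $U\subset\R^m$. For each $z\in U$ there are $\tau,C,c>0$ with $e_{z,\tau}(N)\le CN^{-cN}$.
\end{itemize}
We prove that (H) implies that the equation is a cascade on some open subset of $U$. Until Appendix~\ref{app:cor}, $\LL$ denotes the Lie algebra generated on $U$.

\subsection{Entire functions of the driver}
Fix $z\in U$ and extend the $V_i$ holomorphically to a complex ball around $z$. For sufficiently short paths $\gamma$ in $\C^{1+d}$, the flow $\phi_\gamma$ is defined near $z$ and depends holomorphically on $\gamma$. Moreover $\phi_\gamma(z)$ and $D\phi_\gamma(z)^{\pm1}$ are bounded. For $P=(u,v)\in\mathcal P_{n,q}$, set
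\[
\|P\|=\operatorname*{ess\,sup}_{0<\theta<\pi}\frac{|u(\theta)|+|v(\theta)|}{\sin\theta},\qquad\Delta(P)=\phi_{\gamma_+}(z)-\phi_{\gamma_-}(z).
\]
The first lemma removes the requirement that paths be real and move forward in time. It is essential that its constants do not depend on $q$.

\begin{lemma}\label{lem:transfer}
There are $\delta,\kappa,C>0$ such that, for all $n,q\ge1$ and all $P\in\mathcal P_{n,q}$ with $\|P\|\le\delta$,
\[
|\Delta(P)|\le CN^{-\kappa N},\qquad N=\lfloor(n-1)/q\rfloor,\quad 0^0:=1 .
\]
\end{lemma}
\begin{proof}
Choose $\delta\le\tau/4$ so small that $\Delta$ is holomorphic and uniformly bounded for $\|P\|<8\delta$. This settles the case $N=0$. Let $P_0=(\delta\sin\theta\,e_0,0)$. There is $c_0\in(0,1)$, depending only on $R'$, such that real pairs within $c_0\delta$ of $P_0$ give admissible paths of duration at most $\tau$. For these pairs $|\Delta|\le CN^{-cN}$, by Lemma~\ref{lem:parity} and (H).

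The real and imaginary parts $P_1,P_2$ of $P$ lie in $\mathcal P_{n,q}$. The function
\[
\Phi(\zeta_1,\zeta_2)=\Delta\big(P_0+\zeta_1(P_1-P_0)+\zeta_2P_2\big)
\]
is holomorphic and bounded for $|\zeta_1|,|\zeta_2|<2$. It is at most $CN^{-cN}$ on the real square $[-c_0/3,c_0/3]^2$. Applying the two-constants theorem in each variable in turn bounds $\Phi(1,\mathrm i)=\Delta(P)$.
\end{proof}

We next insert short excursions into a polynomial path. This tests all brackets, at a controlled cost in their length.

\begin{lemma}\label{lem:entire}
Let $p$ be a complex polynomial path of degree at most $q$ with $\sup_{[0,1]}|\dot p|\le\delta/(8\pi)$, and let $w$ be a word of length $k$. Then $f(t)=(\phi_{p,t}^*V_{[w]})(z)$ extends to an entire function, and
\[
\sup_{|t|\le r}|f(t)|\le(Ck)^{3k}\exp(C_qr^{q/\kappa}),\qquad r\ge1 .
\]
The constants do not depend on $p$ or $w$.
\end{lemma}
\begin{proof}
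Let $w=i_1\cdots i_k$, $s\in\C^k$ and $\sigma\in(0,\pi/2)$. Let $b$ be the piecewise linear path with increments $s_1e_{i_1},\dots,s_{k-1}e_{i_{k-1}}$. Define three functions on $\R$.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $\Psi$ is odd and satisfies $\Psi(\varphi+\pi)=\Psi(\varphi)+\pi$. On $[0,\frac\pi2]$ it interpolates linearly the values $0,\sigma,\sigma,\frac\pi2$ at the points $0,\frac\pi8,\frac{3\pi}8,\frac\pi2$.
\item $\Gamma$ is even and $\frac\pi2$-periodic. It vanishes on $[0,\frac\pi8]$, runs through $b$ on $[\frac\pi8,\frac{3\pi}{16}]$ with equal time on each segment, and is constant on $[\frac{3\pi}{16},\frac\pi4]$.
\item $\chi$ is even and satisfies $\chi(\varphi+\pi)=-\chi(\varphi)$. On $[0,\frac\pi2]$ it equals $\frac8\pi1_{[3\pi/16,\,5\pi/16]}$.
\end{itemize}
For $n\ge1$ let $P=(u,v)$, where
\[
u(\theta)=\frac{d}{d\theta}\Big[p\big(t(\Psi(n\theta)/n)\big)+\Gamma(n\theta)\Big],\qquad v(\theta)=s_k\,n\chi(n\theta)\,e_{i_k}.
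\]

\emph{Size of $P$.} The function $p\circ t$ is an even trigonometric polynomial of degree at most $q$, and $\Psi(n\theta)/n-\theta$ is odd and $\pi/n$-periodic. The spectrum of $\chi(n\theta)$ consists of odd multiples of $n$. Hence $P\in\mathcal P_{n,q}$. Since $0\le\Psi'\le4$, we have $\sin(\Psi(n\theta)/n)\le2\pi\sin\theta$ on $[0,\pi]$. The functions $\Gamma'(n\theta)$ and $\chi(n\theta)$ vanish within $\pi/(8n)$ of $0$ and $\pi$. Therefore
\[
\|P\|\le\delta/2+Ckn^2\max_i|s_i| .
\]
Lemma~\ref{lem:transfer} and Cauchy's estimate on the polydisc of radius $c/(kn^2)$ give
\begin{equation}\label{eq:cauchy}
\big|\partial_{s_1}\cdots\partial_{s_k}\Delta(P)|_{s=0}\big|\le(Ckn^2)^kN^{-\kappa N}.
\end{equation}

\emph{Computation of the derivative.} The path $\gamma_+$ follows $p$ and pauses at the $2n$ parameters $t(\vartheta)$, where $\vartheta$ runs through
\[
\Theta_\sigma=\big\{(l\pi+\sigma)/n,\ ((l+1)\pi-\sigma)/n:\ 0\le l<n\big\}.
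\]
During each pause it traverses $b$, makes the step $\varepsilon_\vartheta s_ke_{i_k}$, and retraces $b$. The sign is $\varepsilon_\vartheta=\cos(n\vartheta)/\cos\sigma$. The pause thus acts as the flow of $\phi_b^*V_{i_k}$ for time $\varepsilon_\vartheta s_k$. For $\gamma_-$ the signs are reversed. Since $\partial_{s_1}\cdots\partial_{s_{k-1}}\phi_b^*V_{i_k}=V_{[w]}$ at $s=0$, the derivative in \eqref{eq:cauchy} equals
\[
2D\phi_p(z)\sum_{\vartheta\in\Theta_\sigma}\varepsilon_\vartheta f(t(\vartheta)).
\]
Multiply by $\cos\sigma$ and integrate over $\sigma\in(0,\pi/2)$. The points of $\Theta_\sigma$ sweep out $[0,\pi]$ exactly once, so
\[
n\Big|\int_0^\pi f(t(\theta))\cos n\theta\,d\theta\Big|\le(Ckn^2)^kN^{-\kappa N}.
\]

\emph{Summation.} This bounds the coefficients in $f(t)=f(0)+\sum_{n\ge1}c_n(T_n(1-2t)-1)$. Cauchy's estimates give $|f(0)|=|V_{[w]}(z)|\le(Ck)^k$. We have $|T_n(1-2t)|\le(7r)^n$ for $|t|\le r$, and $n^{2k}\le(2k)!\,e^n$. Each value of $N$ arises from $q$ values of $n$, all at most $q(N+1)$. Thus the series is entire, and for $|t|\le r$ it is bounded by
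\[
(Ck)^{3k}\,q\sum_{N\ge0}N^{-\kappa N}(20r)^{q(N+1)}\le(Ck)^{3k}\exp(C_qr^{q/\kappa}).\qedhere
\]
\end{proof}

The order $q/\kappa$ grows with the degree. We compensate by using only monomials of comparable degrees. For $Q\ge1$ and $a=(a_Q,\dots,a_{2Q})$ with $a_j\in\C^{1+d}$, now write
\[
p_a(t)=\sum_{j=Q}^{2Q}a_jt^j,\qquad G_w(a)=(\phi_{p_a}^*V_{[w]})(z),\qquad\mu=2/\kappa .
\]
The function $G_w$ is initially defined and holomorphic near $a=0$.

\begin{lemma}\label{lem:order}
For every $Q$, the function $G_w$ extends to an entire function satisfying
\[
|G_w(a)|\le(Ck)^{3k}\exp\big(C_Q(1+|a|)^\mu\big),\qquad k=|w| .
\]
The extension equals $(\phi_{p_a}^*V_{[w]})(z)$ for every real $a$ whose trajectory from $z$ stays in $U$.
\end{lemma}
\begin{proof}
Let $t\cdot a=(t^ja_j)_j$, so that $p_{t\cdot a}(s)=p_a(ts)$. For $|a|\le\eta$, with $\eta=\eta(Q)$ small, the function $t\mapsto G_w(t\cdot a)$ is the function $f$ of Lemma~\ref{lem:entire} with $q=2Q$. Its $n$-th Taylor coefficient $G_{w,n}(a)$ is a polynomial satisfying $G_{w,n}(t\cdot a)=t^nG_{w,n}(a)$. By Cauchy's estimate, $\sum_nG_{w,n}$ converges uniformly on $\{r\cdot a:|a|\le\eta\}$ for every $r\ge1$. Its sum is bounded there by $(Ck)^{3k}\exp(C_Qr^{2Q/\kappa})$. An arbitrary $a$ lies in this set for $r=(1+|a|/\eta)^{1/Q}$, which proves the bound.

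For the last claim, $G_w(t\cdot a)$ and $(\phi_{p_a,t}^*V_{[w]})(z)$ are both analytic in $t\in[0,1]$, and they agree for small $t$.
\end{proof}

\subsection{A constraint between two points}
Let $\LL^{>N}$ be the span of the brackets of length greater than $N$. We say that $z'\in U$ is \emph{linked} to $z$ if, for every $N$, it can be reached from $z$ within $U$ by finitely many flows of elements of $\LL^{>N}$.

\begin{lemma}\label{lem:link}
If $z'$ is linked to $z$, then for every $N$ there are $Q$ and a real $a$ such that $p_a$ drives $z$ to $z'$ within $U$, and $\Sig(p_a)^{(n)}=0$ for $1\le n\le N$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the group of signatures truncated at level $N$, with left-invariant generators $L_0,\dots,L_d$. Consider the analytic fields $(L_i,V_i)$ on $\mathcal G\times U$, and let $\mathcal S$ be the orbit of $(\mathbf 1,z)$. Their brackets of length greater than $N$ are $(0,V_{[w]})$. By the orbit theorem, $(\mathbf 1,z')\in\mathcal S$, so some piecewise linear path drives $(\mathbf 1,z)$ to $(\mathbf 1,z')$.

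The fields satisfy H\"ormander's condition on $\mathcal S$. We may therefore precede this path by a path that is regular for the system on $\mathcal S$, followed by its reversal. Let $u\in L^2([0,1];\R^{1+d})$ be the resulting velocity. The endpoint map, from velocities to $\mathcal S$, is $C^1$ near $u$, and by \eqref{eq:var} it is a submersion at $u$.

Let $\mathcal D$ be the span of the functions $s\mapsto s^re_i$ with $r\in\mathbb Q\cap[0,1]$. It is dense in $L^2$. Indeed, if $g\perp\mathcal D$, then $\int_0^1g(s)s^\zeta ds$ is holomorphic for $\operatorname{Re}\zeta>-1/2$ and vanishes identically, so all moments of $g$ vanish. Choose a finite-dimensional subspace $\mathcal D_0\subset\mathcal D$ on which the derivative of the endpoint map at $u$ is onto. For $u'\in\mathcal D$ close to $u$, the implicit function theorem gives a velocity in $u'+\mathcal D_0$ with endpoint $(\mathbf 1,z')$. The corresponding path is a combination of powers of $s$ with rational exponents in $[1,2]$. If $Q$ is a common denominator, the substitution $s=t^Q$ turns it into some $p_a$.
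\end{proof}

\begin{proposition}\label{prop:two}
Assume (H), and let $z'$ be linked to $z$. If $H\in\LL$ satisfies $H(z)=0$, $DH(z)=0$ and $H(z')=0$, then $DH(z')$ is nilpotent.
\end{proposition}
\begin{proof}
Write $H$ as a combination of brackets of length at most $\ell$. Since $\mu$ does not depend on $Q$, we may first fix $N>3\ell\mu$ and then take $Q,a$ from Lemma~\ref{lem:link}. Let $Z\in\LL$ and $W_k=\ad_H^kZ$ for $k\ge1$. The constants below do not depend on $k$.

The operator $\ad_H$ is a fixed combination of products of at most $\ell$ of the $\ad_{V_i}$. Hence $W_k=\sum_wc_wV_{[w]}$ with $|w|\le\ell k+C$ and $\sum_w|c_w|\le C^k$. By Lemma~\ref{lem:order}, the function $g_k(\lambda)=\sum_wc_wG_w(\lambda a)$ is entire, and
\[
|g_k(\lambda)|\le C^kk^{3\ell k}\qquad\text{for }|\lambda|\le k^{1/\mu}.
\]
Since $H$ has a double zero at $z$, we have $W_k(\xi)=O(|\xi-z|^k)$. By \eqref{eq:CF}, $\phi_{\lambda p_a}(z)=z+O(\lambda^{N+1})$. For small $\lambda$ we have $g_k(\lambda)=(\phi_{\lambda p_a}^*W_k)(z)$, so $g_k$ vanishes at $0$ to order at least $Nk$. The Schwarz lemma gives
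\[
|g_k(1)|\le C^kk^{(3\ell-N/\mu)k}.
\]
On the other hand, $H(z')=0$ implies
\[
g_k(1)=D\phi_{p_a}(z)^{-1}W_k(z')=D\phi_{p_a}(z)^{-1}(-DH(z'))^kZ(z').
\]
Thus $|DH(z')^kZ(z')|^{1/k}\to0$. The vector $Z(z')$ is arbitrary, so $DH(z')$ has spectral radius zero.
\end{proof}

\subsection{The cascade decomposition}
For a space $\g$ of vector fields, write $\g(\xi)$ for its values at $\xi$ and $\g_\xi$ for its elements that vanish at $\xi$. Call $\g$ \emph{transitive} if $\g(\xi)$ is the whole tangent space at each point.

Consider all pairs $(z,\kk)$ in which $z\in U$ and $\kk$ is a subalgebra with $\LL_z\subsetneq\kk\subset\LL$. Choose one that minimizes $l=\dim\kk(z)$. By the orbit theorem, $\kk$ has a connected analytic integral manifold $\Sigma$ of dimension $l$ through $z$, which we shrink when necessary. Let $\g$ be the restriction of $\kk$ to $\Sigma$. Note that $\kk=\{W\in\LL:W(z)\in T_z\Sigma\}$.

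\begin{lemma}\label{lem:normal}
Near $z$ there are analytic coordinates $(\eta,\xi)\in\R^{m-l}\times\Sigma$, with $\Sigma=\{\eta=0\}$, in which every $W\in\LL$ has the form
\[
W=A_W(\eta)\,\partial_\eta+B_W(\eta,\xi)\,\partial_\xi .
\]
If $\dim\g<\infty$, then $B_W(\eta,\cdot)\in\g$ for all $\eta$. For every $\xi\in\Sigma$, the subalgebra $\g_\xi$ is maximal in $\g$.
\end{lemma}
\begin{proof}
Let $\widehat\LL$ be the space of analytic germs at $z$ each of whose finite jets is the jet of an element of $\LL$. If $B\in\widehat\LL$ and $B(z)\in T_z\Sigma$, then each jet of $B$ is a jet of $\kk$. By analyticity, $B$ is tangent to $\Sigma$. If moreover $\dim\g<\infty$, then elements of $\g$ are determined by a jet of fixed order, so $B|_\Sigma\in\g$.

Choose $Z_1,\dots,Z_{m-l}\in\LL$ whose values span a complement of $T_z\Sigma$. Put $\psi_\eta=\exp(\sum_i\eta_iZ_i)$, and use the chart $(\eta,\xi)\mapsto\psi_\eta(\xi)$. For $W\in\LL$, any jet of $\psi_{s\eta}^*W$ at $z$ is analytic in $s\in[0,1]$, and all its derivatives at $s=0$ are jets of $\LL$. Hence $\psi_{s\eta}^*W\in\widehat\LL$. It follows that the fields
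\[
F_i(\eta)=(D\psi_\eta)^{-1}\partial_{\eta_i}\psi_\eta=\int_0^1\psi_{s\eta}^*Z_i\,ds
\]
also lie in $\widehat\LL$. For small $\eta$ their values at $z$ span a complement of $T_z\Sigma$. We can therefore write $\psi_\eta^*W=\sum_iA_i(\eta)F_i(\eta)+B(\eta)$, where the $A_i(\eta)$ are scalars and $B(\eta)\in\widehat\LL$ has its value at $z$ in $T_z\Sigma$. Restricting this identity to $\Sigma$ gives the first two claims.

If $W\in\LL$ vanishes at some $\xi\in\Sigma$, then $A_W(0)=0$, so $W\in\kk$. Thus $\LL_\xi\subset\kk$. A subalgebra strictly between $\g_\xi$ and $\g$ would lift to one strictly between $\LL_\xi$ and $\kk$, contradicting the minimality of $l$.
\end{proof}

\begin{proposition}\label{prop:finite}
Under (H), the Lie algebra $\g$ is finite-dimensional.
\end{proposition}
\begin{proof}
Suppose that $\dim\g=\infty$. We use the following \emph{lowering principle}: if $W$ vanishes at $\xi$ to exact order $r\ge1$, and $X$ runs through fields whose values span $T_\xi\Sigma$, then some $[X,W]$ vanishes to exact order $r-1$. It holds because a nonconstant homogeneous polynomial has a nonzero directional derivative. By analyticity, nonzero elements of $\g$ vanish to finite order.

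\emph{Step 1: all points of $\Sigma$ are linked to $z$.} Let $\mathfrak i\ne0$ be an ideal of $\g$, and let $\xi\in\Sigma$. By lowering, $\mathfrak i(\xi)\ne0$. Then $\mathfrak i+\g_\xi=\g$ by maximality, so $\mathfrak i$ is transitive. If $\g$ were nilpotent, its centre would be a nonzero ideal, hence transitive. Lowering would then force $\g_\xi=0$, so that $\dim\g=l$. Consequently every term of the lower central series of $\g$ is nonzero, and so transitive. Its $(N+1)$-th term consists of restrictions of elements of $\LL^{>N}$. Since $\Sigma$ is connected, the claim follows.

\emph{Step 2: choice of a second point.} For $j\ge1$, let $\g^j$ consist of the restrictions to $\Sigma$ of those elements of $\LL$ whose $j$-jet at $z$, taken in $U$, is zero. These are decreasing subalgebras of $\g$, and $[\g,\g^{j+1}]\subset\g^j$. They have finite codimension, so they are nonzero. By analyticity and Baire's theorem, there is $\xi\in\Sigma$ with $\g^j(\xi)\ne0$ for all $j$. The decreasing finite-dimensional spaces $\g^j(\xi)$ and $\{DH(\xi):H\in\g^j_\xi\}$ are constant for $j\ge j_0$. Denote their limits by $S\ne0$ and $\mathfrak n$.

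The space $\{W\in\g:W(\xi)\in S\}$ equals $\g_\xi+\g^j$ for every $j\ge j_0$. Using $j=j_0+1$ and $j=j_0$, we see that it is a subalgebra. By maximality, $S=T_\xi\Sigma$.

\emph{Step 3: $\mathfrak n=0$.} By Step 1 and Proposition~\ref{prop:two}, $\mathfrak n$ is a Lie algebra of nilpotent matrices. By Engel's theorem, their common kernel $S_0\subset T_\xi\Sigma$ is nonzero. Let $\mathfrak q=\{W\in\g:W(\xi)\in S_0\}$. For $H\in\g_\xi$ we have $[W,H](\xi)=DH(\xi)W(\xi)$. Hence, for $W\in\mathfrak q$ and $j\ge j_0$, the operator $\ad_W$ maps $\g_\xi^{j+1}$ into $\g^j_\xi$. For $W,W'\in\mathfrak q$ and $H\in\g_\xi^{j_0+2}$, the Jacobi identity now gives
\[
DH(\xi)\,[W,W'](\xi)=[[W,W'],H](\xi)=0 .
\]
Thus $\mathfrak q$ is a subalgebra that strictly contains $\g_\xi$. It follows that $S_0=T_\xi\Sigma$, that is, $\mathfrak n=0$.

\emph{Step 4: contradiction.} Since $\dim\g=\infty$, some nonzero $W\in\g$ vanishes at $\xi$ to an exact order $r\ge2$. By Step 2 we can lower this order $r-1$ times, using elements of $\g^{j_0+1}$. The result lies in $\g^{j_0}$ and vanishes at $\xi$ to exact order one. This contradicts $\mathfrak n=0$.
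\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We show by induction on $m$ that (H) gives a cascade on an open subset. If $l=m$, Proposition~\ref{prop:finite} says that $\LL$ is finite-dimensional, and one block suffices. Otherwise, in the coordinates of Lemma~\ref{lem:normal}, the variable $\eta$ solves a closed equation with the fields $A_{V_i}$. This equation is a projection of the original one, so it satisfies (H). By induction it is a cascade on some open set. By Proposition~\ref{prop:finite} and Lemma~\ref{lem:normal}, $B_{V_i}(\eta,\cdot)=\sum_bc_{i,b}(\eta)Z_b$, where $(Z_b)$ is a finite basis of $\g$ and the $c_{i,b}$ are analytic. The variable $\xi$ therefore supplies the last block.
\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:01}]
Under (a), the fields are analytic by Theorem~\ref{thm:analytic}. Suppose now that they are analytic and that one $\I_y$ is H\"older. By primitivity, the cascade of Theorem~\ref{thm:rigid} has a single block. So $\LL$ is finite-dimensional on an open set, and by analyticity on $\M$. This proves (c).

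Under (c), Lie's theorem identifies $\M$ locally with a homogeneous space of a local Lie group. This gives charts in which $\LL$ is analytic, and they are compatible as in the proof of Theorem~\ref{thm:analytic}. The operators $\ad_{V_i}$ act on a finite-dimensional space, so Proposition~\ref{prop:suff} applies with $\nu=0$. This gives (b), which implies (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The jet condition is independent of coordinates and persists near $y$. Suppose that the equation is a cascade near a point where it holds, and centre the coordinates there. With two or more blocks, all elements of $\LL$ would have block-triangular Jacobians, contradicting the jet condition. With one block, $\LL$ would be locally finite-dimensional. But $\LL$ contains fields $H=y_1^2\partial_1+O(|y|^4)$ and $Z=y_1^3\partial_1+O(|y|^4)$, and the fields $\ad_H^kZ=k!\,y_1^{k+3}\partial_1+O(|y|^{k+4})$ are linearly independent. By Theorem~\ref{thm:rigid}, $\I_y$ is not H\"older.

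Let $D$ be the dimension of the space of $3$-jets. The determinant of the $3$-jets of $\ad_{V_0}^{4k}V_1$, $0\le k<D$, is a polynomial in finitely many Taylor coefficients. For $V_0=\partial_1$ these are the jets of $\partial_1^{4k}V_1$. They involve disjoint sets of Taylor coefficients of $V_1$ and can be prescribed freely, so the polynomial is nonzero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nw}]
We use the submultiplicative norm $\|\mathbf a\|_1=\sum_n\|\mathbf a^{(n)}\|$, which dominates the Hilbert norm. Split $[0,T]$ into $2^k$ equal intervals. On each of them, round the signature coordinates up to level $k$ to a grid fine enough to make the $\|\cdot\|_1$-error at most $2^{-\alpha k^2}$. The rounded values partition $\XR$ into $\mathcal N\le\exp(C^k)$ cells.

By \eqref{eq:decay}, the levels above $k$ contribute at most $C2^{-\alpha k^2}$ on each interval, and the signatures over all subintervals of $[0,T]$ are uniformly bounded in $\|\cdot\|_1$. Telescoping in Chen's identity shows that each cell has diameter at most $h:=C2^{k-\alpha k^2}$.

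Let $n$ be the number of sample paths in the cell of $X$. Conditionally on all the paths, the mean absolute error is at most $C\omega_y(h)+C(n+1)^{-1/2}$. Summed over all $M+1$ paths, the reciprocals of the numbers of paths in their cells add up to at most $\mathcal N$. By exchangeability, $\mathbb E[(n+1)^{-1}]\le\mathcal N/(M+1)$. Hence
\[
\mathbb E|\widehat F(X)-F(X)|\le C\omega_y(h)+C\sqrt{\mathcal N/M}.
\]
Choose $k=\lfloor c\log\log M\rfloor$, with $c$ so small that $\mathcal N\le\sqrt M$. Then $\log(1/h)$ is of order $(\log\log M)^2$, and Theorem~\ref{thm:analytic}(c) completes the proof.
\end{proof}

\end{document}
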